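# On the Exactness of the Standard QP Formulation of Monotone LCPs over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone linear complementarity problem (LCP) over a closed convex cone $K\subset\mathsf R^n$ is often replaced by the convex quadratic program (QP) that minimizes its complementarity gap. If $K$ is not polyhedral, this QP can have minimizers that do not solve the LCP. We determine when this happens. With free variables allowed, a pair $x\in K$, $s\in K^*$ with $\langle x,s\rangle>0$ never occurs as a minimizer and its slack if and only if some polyhedral cone $P$ satisfies $P\subset K+\mathsf Rx$ and $P^*\subset K^*+\mathsf Rs$. The criterion remains valid without free variables when $K$ is nice or $n\le4$, but not in general. A product of two cones, neither of them a subspace, admits no such minimizers only if it is polyhedral. The main tool is a theorem of the alternative, which also shows that a polyhedral cone fits between convex cones $Z$ and $C$ exactly when $\mathrm{cl}(AZ)\subset AC$ for every linear map $A$.

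**Key words.** Monotone Linear Complementarity Problems, Convex Quadratic Programming, Polyhedral Cones, Theorems of the Alternative

## 1. Introduction

This note asks for which closed convex cones $K$ every minimizer of the standard QP formulation of a monotone LCP solves the LCP. We call such cones *exact*. The orthant is exact [2, Theorem 3.1.2], and Wright [17, Theorem 1(ii)] states that every closed convex cone is. His proof uses Lagrange multipliers, which exist in the polyhedral case mentioned just before his theorem but may not exist otherwise. The general statement already fails in $\mathsf R^4$.

Our main result shows how far the statement does extend. The cones $K\times\mathsf R^p$, $p\ge0$, are all exact if and only if, for every $x\in K$ and $s\in K^*$ with $\langle x,s\rangle>0$, there is a polyhedral cone $P$ with
$$P\subset K+\mathsf Rx,\qquad P^*\subset K^*+\mathsf Rs. \tag{1}$$
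For nice cones, which include all hyperbolicity cones [10], and for $n\le4$, the same condition characterizes exactness of $K$ itself. An example in $\mathsf R^5$ shows that the free variables cannot always be omitted. For arbitrary $K$ without free variables we give a necessary and sufficient test of a more algebraic kind.

The closest earlier work is that of Shapiro and Nemirovski [15] and Zălinescu [18]. They study cones with *property (B)*: dual conic linear programs that are both feasible have no duality gap. The first paper gives partial results and asks for a characterization, and the second refutes a conjectured one. Our question concerns attained minima and has a different answer. We show that (B) implies our condition and that the converse is false. Positive gaps in individual conic programs are analyzed by Tunçel and Wolkowicz [16] and Pataki [12]. Cottle, Pang, and Venkateswaran [3] fix the orthant and characterize the matrices for which all Karush-Kuhn-Tucker points of the QP solve the LCP. Our theorem of the alternative extends to pairs of cones the fact, due to Mirkil [11] and Klee [8], that only polyhedral cones have all their linear images closed. We know of no earlier statement of this extension or of criterion (1).

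The result matters for the product cones on which the reduced formulations of [17] are built. If neither factor is a subspace, such a cone is exact only when it is polyhedral. For instance, the second-order cone is exact, but it ceases to be so when one nonnegative variable is appended. Theorems 2 and 3 of [17] start from a primal-dual solution and are not contradicted by our results.

Section 2 fixes terminology and proves the theorem of the alternative. Section 3 characterizes exactness, and Section 4 contains the examples.

## 2. Background

We write $\langle x,y\rangle=x^Ty$. All cones are convex and contain $0$. The cone $K$ is always closed, but others need not be. The dual of a set $C$ is
$$C^*=\{y\mid\langle y,c\rangle\ge0\text{ for all }c\in C\},$$
the negative of the polar used in [17]. For a cone $C$ and a subspace $U$ we have $(C^*\cap U^\perp)^*=\mathrm{cl}(C+U)$. Polyhedral cones are closed, and their sums, duals, and linear images are polyhedral; see [13]. The cone $K$ is *nice* if $F^*=K^*+F^\perp$ for each face $F$ of $K$; see [14].

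Let $M$ be monotone, meaning that $\langle d,Md\rangle\ge0$ for all $d$. The LCP is
$$\text{find } x\in K \text{ with } Mx-q\in K^*,\quad \langle x,Mx-q\rangle=0, \tag{2}$$
and its standard QP formulation is
$$\min_x\ \langle x,Mx-q\rangle\quad\text{subject to } x\in K,\ Mx-q\in K^*. \tag{3}$$
A pair $(x,s)\in K\times K^*$ is *spurious* over $K$ if $\langle x,s\rangle>0$ and $x$ solves (3) for some monotone $M$ and $q=Mx-s$. Thus $K$ is exact when it has no spurious pair. Exactness is invariant under invertible linear changes of variables.

Mixed LCPs, with $p$ free variables and $p$ equations, correspond to the cone $K\times\mathsf R^p$, whose dual is $K^*\times\{0\}$. We call $K$ *stably exact* if $K\times\mathsf R^p$ is exact for every $p\ge0$.

A sequence $w_1,\dots,w_j$ *supports* a cone $C$ if, for every $c\in C$, the first nonzero number among $\langle w_1,c\rangle,\dots,\langle w_j,c\rangle$, if there is one, is positive. Such sequences are familiar from facial reduction [1,9]. Every $w_l$ is then orthogonal to each line contained in $C$. The property survives truncation, insertion of zero vectors, addition of a multiple of one term to a later term, and deletion of a term that lies in the span of its predecessors.

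The following lexicographic separation lemma is classical; see Hammer [7].

**Lemma 1.** *If $N$ is a cone and $y\notin N$, there is an orthonormal sequence $v_1,\dots,v_m$ that supports $N$ and satisfies $\langle v_k,y\rangle=0$ for $k<m$ and $\langle v_m,y\rangle<0$.*

*Proof.* Separating $y$ from $N$ gives a unit vector $v_1\in N^*$ with $\langle v_1,y\rangle\le0$. If the inequality is strict, stop. Otherwise repeat in the space $v_1^\perp$ with the cone $N\cap v_1^\perp$. The dimension drops at each step and every space contains $y\ne0$, so the process stops. ∎

An *obstruction* for a pair of cones $(C,D)$ consists of a sequence $u_1,\dots,u_i$ supporting $D$ and a sequence $w_1,\dots,w_j$ supporting $C$, such that
$$\langle u_i,w_j\rangle<0,\qquad \langle u_k,w_l\rangle=0\ \text{ for all }(k,l)\ne(i,j). \tag{4}$$

**Theorem 1.** *For any two cones $C,D\subset\mathsf R^n$, exactly one of the following holds:*

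*(i) there is a polyhedral cone $P$ with $P\subset C$ and $P^*\subset D$;*

*(ii) there is an obstruction for $(C,D)$.*

*Proof.* Suppose that both hold, and let $U=\mathrm{span}\{u_1,\dots,u_{i-1}\}$. Then $u_i\in(P^*\cap U^\perp)^*=P+U$. Choose $c\in P$ with $u_i-c\in U$. By (4), $\langle w_l,c\rangle$ is zero for $l<j$ and negative for $l=j$. This is impossible because $c\in C$.

Now suppose that (i) fails. Let $\nu=(X,Y)$ range over the pairs of finite sets $X\subset C$ and $Y\subset D$. The cone generated by $X$ does not satisfy (i), so some $b_\nu\in X^*$ lies outside $D$. Separating $b_\nu$ strictly from the closed cone generated by $Y$, we obtain
$$a_\nu\in Y^*,\qquad b_\nu\in X^*,\qquad\langle a_\nu,b_\nu\rangle<0. \tag{5}$$
The sets $\{\nu\mid c\in X,\ d\in Y\}$, for $c\in C$ and $d\in D$, have the finite intersection property. Fix an ultrafilter containing them. Limits below are taken along this ultrafilter, and "almost all $\nu$" refers to a member of it.

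We expand $a_\nu$ by orders of magnitude, a known device (compare the jets of [5]). Start with $a_\nu^1=a_\nu$. As long as $a_\nu^k\neq0$ for almost all $\nu$, set
$$u_k=\lim \frac{a_\nu^k}{\|a_\nu^k\|},\qquad \alpha_{k\nu}=\langle a_\nu^k,u_k\rangle,\qquad a_\nu^{k+1}=a_\nu^k-\alpha_{k\nu}u_k .$$
The $u_k$ are orthonormal, so there are at most $n$ steps. Moreover, $\alpha_{k\nu}/\|a_\nu^k\|\to1$ and $\|a_\nu^{k+1}\|/\|a_\nu^k\|\to0$. Treating $b_\nu$ in the same way, we have for almost all $\nu$
$$a_\nu=\sum_k\alpha_{k\nu}u_k,\qquad b_\nu=\sum_l\beta_{l\nu}w_l,$$
where the coefficients are positive and
$$\alpha_{k+1,\nu}/\alpha_{k\nu}\to0,\qquad\beta_{l+1,\nu}/\beta_{l\nu}\to0. \tag{6}$$
If $d\in D$ and $k$ is the first index with $\langle u_k,d\rangle\ne0$, then $\langle u_k,d\rangle=\lim\langle a_\nu,d\rangle/\alpha_{k\nu}\ge0$. Hence $(u_k)$ supports $D$. Likewise $(w_l)$ supports $C$.

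Let $S=\{(k,l)\mid\langle u_k,w_l\rangle\ne0\}$. By (5), for almost all $\nu$,
$$\sum_{(k,l)\in S}\alpha_{k\nu}\beta_{l\nu}\langle u_k,w_l\rangle<0. \tag{7}$$
In particular $S$ is nonempty. Let $S_0$ be its set of minimal elements in the componentwise order. By (6), each term of (7) indexed outside $S_0$ is negligible compared with $\sum_{S_0}\alpha_{k\nu}\beta_{l\nu}$. If $\langle u_k,w_l\rangle$ were positive throughout $S_0$, the sum in (7) would therefore be positive for almost all $\nu$. So $\langle u_i,w_j\rangle<0$ for some $(i,j)\in S_0$. Truncating the two sequences at $i$ and $j$ gives an obstruction. ∎

**Corollary 1.** *Let $Z,C\subset\mathsf R^n$ be cones. There is a polyhedral cone $P$ with $Z\subset P\subset C$ if and only if $\mathrm{cl}(AZ)\subset AC$ for every linear map $A$ defined on $\mathsf R^n$.*

*Proof.* Necessity holds because $AP$ is closed. If no such $P$ exists, take an obstruction for $(C,Z^*)$ and put $Ay=(\langle w_1,y\rangle,\dots,\langle w_j,y\rangle)$. With $U$ as above, $u_i\in\mathrm{cl}(Z+U)$ and $AU=\{0\}$. Thus $Au_i\in\mathrm{cl}(AZ)$. The first nonzero entry of $Au_i$ is negative, so $Au_i\notin AC$. ∎

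## 3. Exact Cones

Fix $x\in K$ and $s\in K^*$, and write
$$g=\langle x,s\rangle,\qquad C=K+\mathsf Rx,\qquad D=K^*+\mathsf Rs .$$
The cones $C$ and $D$ consist of the feasible directions of $K$ at $x$ and of $K^*$ at $s$. Any sequences $(u_k)$ and $(w_l)$ supporting $D$ and $C$, respectively, satisfy
$$\langle u_k,s\rangle=\langle w_l,x\rangle=0,\qquad u_1\in K,\qquad w_1\in K^*. \tag{8}$$

With $q=Mx-s$, the objective of (3) at $x+td$ is
$$g+t\big(\langle s,d\rangle+\langle x,Md\rangle\big)+t^2\langle d,Md\rangle .$$
For monotone $M$, it follows that $x$ solves (3) if and only if
$$\langle s,d\rangle+\langle x,Md\rangle\ge0\quad\text{whenever } d\in C,\ Md\in D. \tag{9}$$

Our first lemma tests a pair over $K$ itself, without free variables.

**Lemma 2.** *If $g>0$, the following are equivalent.*

*(a) The pair $(x,s)$ is spurious over $K$.*

*(b) There are a linearly independent sequence $u_1,\dots,u_r$ supporting $D$ and a sequence $w_1,\dots,w_r$ supporting $C$ such that the matrix with entries $\Gamma_{kl}=\langle u_k,w_l\rangle$ has the form*
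$$\Gamma=\begin{bmatrix}0&\gamma\\-\gamma^T&\delta\end{bmatrix}\ne0,\qquad\gamma\in\mathsf R^{r-1},\quad\delta\le0. \tag{10}$$

*(c) Condition (9) holds for some skew-symmetric $M$.*

*Proof.* Clearly (c) implies (a). Suppose that (a) holds, with matrix $M$. By (9), the cone
$$N=\{(e-Md,\ \langle s,d\rangle+\langle x,e\rangle)\mid d\in C,\ e\in D\}\subset\mathsf R^{n+1}$$
does not contain $(0,-1)$. Lemma 1 gives an orthonormal sequence $(v_k,\theta_k)$, $k=1,\dots,m$, supporting $N$, with $\theta_k=0$ for $k<m$ and $\theta_m>0$. Put
$$u_k=v_k+\theta_kx,\qquad w_k=\theta_ks-M^Tv_k .$$
The inner product of $(v_k,\theta_k)$ with the displayed element of $N$ is $\langle u_k,e\rangle+\langle w_k,d\rangle$. Taking $d=0$ and then $e=0$, we see that $(u_k)$ supports $D$ and $(w_k)$ supports $C$. By (8),
$$\Gamma_{kl}=-\langle v_k,M^Tv_l\rangle-g\theta_k\theta_l .$$
Hence $\Gamma+\Gamma^T$ is negative semidefinite and $\Gamma_{mm}<0$.

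Truncate both sequences at the order $r$ of the smallest nonzero leading principal submatrix of $\Gamma$. A zero diagonal entry of a semidefinite matrix forces its row to vanish, so this submatrix has the form (10). The vectors $u_1,\dots,u_{r-1}$ are orthonormal. If $u_r$ were in their span, the last row of (10) would be a combination of the others. This would give $\gamma=0$ and then $\delta=0$, a contradiction. Thus (b) holds.

Suppose now that (b) holds. We may assume that $\delta=-g$. Indeed, if $\gamma=0$ we rescale $u_r$, and if $\gamma_k\ne0$ we add to $u_r$ a multiple of $u_k$, which changes only $\delta$. Put
$$(v_k,y_k)=(u_k,w_k)\quad(k<r),\qquad (v_r,y_r)=(u_r-x,\ w_r-s),$$
and let $V$ and $Y$ have these vectors as columns. By (8) and (10), $V^TY$ is skew-symmetric. The columns of $V$ are independent, because only the last is not orthogonal to $s$. If $B$ is a left inverse of $V$, then
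$$M=YB-B^TY^T+B^T(Y^TV)B$$
is skew-symmetric and satisfies $MV=Y$.

Let $d\in C$ and $e=Md\in D$. Then $\langle v_k,e\rangle+\langle y_k,d\rangle=0$ for every $k$. For $k=1,\dots,r-1$ in turn, both terms are nonnegative by the support property, so both vanish. The equation for $k=r$ now gives
$$\langle x,e\rangle+\langle s,d\rangle=\langle u_r,e\rangle+\langle w_r,d\rangle\ge0,$$
which is (9). ∎

Call an obstruction *shortest* if it minimizes $i+j$.

**Lemma 3.** *Let $x\in K$ and $s\in K^*$ be arbitrary. Every obstruction for $(C,D)$ has $i,j\ge2$. A shortest one has the following further properties:*

*(i) each of its two sequences is linearly independent;*

*(ii) if $g>0$, then $i+j\le n$;*

*(iii) if $K$ is nice, then $j=2$.*

*Proof.* By (8), $u_1\in C$. If $i=1$, then (4) contradicts the fact that $(w_l)$ supports $C$. Symmetrically, $j\ge2$.

For (i), the last term of either sequence is outside the span of its predecessors by (4). Any other term in the span of its predecessors could be deleted.

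For (ii), it follows from (i), (4), and (8) that $u_1,\dots,u_i,x$ are independent and are orthogonal to the independent vectors $w_1,\dots,w_{j-1}$.

For (iii), suppose that $j\ge3$ and let $F=K\cap w_1^\perp$. Then $x\in F$ and $C\cap w_1^\perp=F+\mathsf Rx\subset\mathrm{span}\,F$. If some $u_k$ lies outside $\mathrm{span}\,F$, take the first such $k$ and choose $y\in F^\perp$ with $\langle u_k,y\rangle<0$. Then $(u_1,\dots,u_k;\,w_1,y)$ is a shorter obstruction. So all $u_k$ lie in $\mathrm{span}\,F$.

Since $w_2\in F^*$ and $K$ is nice, some $w'\in K^*$ agrees with $w_2$ on $\mathrm{span}\,F$. In particular, $w'$ is orthogonal to $x$ and to every $u_k$. The vector $w_1+w'$ is nonnegative on $C$, and it vanishes at $c\in C$ only if both $w_1$ and $w_2$ do. Replacing $w_1,w_2$ by $w_1+w'$ again gives a shorter obstruction, a contradiction. ∎

We can now connect spurious pairs with condition (1). Let $g>0$ and consider a pair $((x,y),(s,0))$ over $K\times\mathsf R^p$. Its cones of feasible directions are $C\times\mathsf R^p$ and $D\times\{0\}$. By Lemma 2, whether it is spurious does not depend on $y$, so we denote it simply by $(x,s)$.

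Suppose that this pair is spurious. The sequences of Lemma 2(b) contain an obstruction. If $\gamma=0$, they are one already. Otherwise let $\gamma_l$ be the first nonzero entry of $\gamma$. We truncate $(u_k)$ at $l$ if $\gamma_l<0$, and we truncate $(w_k)$ at $l$ if $\gamma_l>0$. If a polyhedral $P$ satisfied (1), then $P\times\mathsf R^p$ would satisfy alternative (i) of Theorem 1 for the same pair of cones. Hence no such $P$ exists.

Conversely, take any obstruction for $(C,D)$ in which $u_1,\dots,u_i$ are independent, and let
$$p=\max\{j-i,\,0\}. \tag{11}$$
If $i>j$, put $i-j$ zero vectors in front of $(w_l)$. If $j>i$, embed both sequences in $\mathsf R^n\times\mathsf R^p$ and put the $p$ new coordinate vectors in front of $(u_k)$. These new vectors vanish on $D\times\{0\}$ and are orthogonal to every $w_l$. In all cases we obtain sequences of equal length that satisfy Lemma 2(b) with $\gamma=0$. Thus $(x,s)$ is spurious over $K\times\mathsf R^p$, with a skew-symmetric matrix.

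The next theorem collects these conclusions and adds that conic linear programs already produce every spurious pair.

**Theorem 2.** *Let $K\subset\mathsf R^n$ be a closed convex cone, and let $x\in K$ and $s\in K^*$ satisfy $\langle x,s\rangle>0$. The following are equivalent.*

*(a) No polyhedral cone $P$ satisfies (1).*

*(b) The pair $(x,s)$ is spurious over $K\times\mathsf R^p$ for some $p\ge0$.*

*(c) Statement (b) holds with a skew-symmetric matrix and $0\le p\le n-4$.*

*(d) For some subspace $L$, the point $x$ minimizes $\langle s,\cdot\rangle$ on $(x+L)\cap K$, and $s$ minimizes $\langle x,\cdot\rangle$ on $(s+L^\perp)\cap K^*$.*

*If $K$ is nice, one can take $p=0$ in (c). Consequently, $K$ is stably exact if and only if (1) has a polyhedral solution for every such pair. If $K$ is nice or $n\le4$, this is also equivalent to exactness of $K$.*

*Proof.* We showed above that (b) implies (a), and (c) trivially implies (b). If (a) holds, Theorem 1 provides an obstruction, which we take to be shortest. By Lemma 3, the number (11) is at most $n-4$, and it is zero if $K$ is nice. This proves (c).

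To derive (d) from (a), scale the obstruction so that $\langle u_i,w_j\rangle=-g$, and let
$$L=\mathrm{span}\{u_1,\dots,u_{i-1},\,u_i-x\}.$$
By (4) and (8), the vectors $w_1,\dots,w_{j-1},w_j-s$ lie in $L^\perp$. Any $x'\in(x+L)\cap K$ is therefore orthogonal to $w_1,\dots,w_{j-1}$, and
$$\langle s,x'\rangle=g+\langle w_j,x'\rangle\ge g .$$
Symmetrically, $\langle x,s'\rangle\ge g$ for all $s'\in(s+L^\perp)\cap K^*$.

Finally, assume (d). Choose a $p\times n$ matrix $A$ with kernel $L$, and set
$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}-s\\Ax\end{bmatrix}.$$
A point $(x',y)$ is feasible for (3) over $K\times\mathsf R^p$ exactly when $x'\in(x+L)\cap K$ and $s'=s-A^Ty\in K^*$. Since $\langle x'-x,s'-s\rangle=0$, its objective value is
$$\langle x',s'\rangle=\langle s,x'\rangle+\langle x,s'\rangle-g\ge g.$$
Thus $(x,0)$ is a minimizer and (b) holds. ∎

Polyhedral cones are stably exact, as we see by taking $P=K$. Over them, every feasible monotone LCP also has a solution [6], [17, Theorem 1(i)]. The next result shows that this existence statement extends to no other cone, and that exactness extends to no other nontrivial product. Part (i) is an LCP counterpart of a theorem of [15] on conic linear programs. Part (ii) concerns the cones of [17, Section 3], whose condition (17) says that $K$ is a product in suitable orthonormal coordinates.

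**Theorem 3.** *Let $K$ be a closed convex cone that is not polyhedral.*

*(i) For some orthogonal projector $M$ and some $q$, problem (3) is feasible but (2) has no solution.*

*(ii) If $K=K_0\times K_1$ and neither factor is a subspace, then $K$ has a spurious pair, with a skew-symmetric $M$.*

*Proof.* By Corollary 1 with $Z=C=K$, some image $AK$ is not closed. Let $M$ be the orthogonal projector onto $(\ker A)^\perp$. Then $MK$ is not closed either. Put $N=\mathrm{cl}(MK)$ and choose $q\in N\setminus MK$.

There is a vector $v\in\mathrm{ri}\,N\cap N^*$. Otherwise separation would give a nonzero $y\in N^*$ that is nonpositive on $N^*$, which is absurd. Since $q+v\in\mathrm{ri}\,N\subset MK$, some $x\in K$ has $Mx-q=v$. Also $v=Mv\in K^*$, so (3) is feasible.

If some $x$ solved (2), its slack $s=Mx-q$ would satisfy $Ms=s$, and hence $s\in N^*$. Then $\|s\|^2=\langle s,x\rangle-\langle s,q\rangle\le0$, so $q=Mx\in MK$, a contradiction. This proves (i).

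For (ii), assume that $K_0$ is not polyhedral. The inclusions $P\subset K_0$ and $P^*\subset K_0^*$ would force $P=K_0$ for a polyhedral $P$, so $(K_0,K_0^*)$ has an obstruction. Take a shortest one. By Lemma 3 with $x=s=0$, it has $j\ge2$. If $w_2=w'+\lambda w_1$ with $w'\in K_0^*$, replacing $w_1,w_2$ by $w_1+w'$ would shorten it. Hence $w_2\notin K_0^*+\mathsf Rw_1$.

Lemma 1, applied to this cone and $w_2$, gives an obstruction $(u_1',\dots,u_i';\,w_1,w_2)$ with orthonormal $u_k'$. By Lemma 3, $i\ge2$. Since $K_1$ is not a subspace, there are $x_1\in K_1$ and $s_1\in K_1^*$ with $\langle x_1,s_1\rangle>0$. Extended by zero components, our obstruction is one for the pair $x=(0,x_1)$, $s=(0,s_1)$. Formula (11) gives $p=0$. ∎

## 4. Examples

We first treat familiar cones. We then construct two cones that separate stable exactness from property (B) and from exactness.

**Example 1.** Consider the self-dual cone
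$$K=\{x\in\mathsf R^4\mid x_1,x_2,x_4\ge0,\ 2x_1x_2\ge x_3^2\},$$
the product of a second-order cone and a half-line. Let
$$Mx-q=(-x_2,\ x_1,\ x_4-1,\ 1-x_3),$$
so that $M$ is skew-symmetric. Feasibility forces $x_2=0$, and then $x_3=0$ and $x_4=1$. The feasible points are $(t,0,0,1)$ with $t\ge0$, and each has objective value $1$. All of them solve (3) and none solves (2), contrary to [17, Theorem 1(ii)] as stated.

The mechanism is that of the classical examples of duality gaps; see [12]. At $x=s=e_4$, an obstruction is $(e_1,-e_3;\,e_2,e_3)$.

**Example 2.** By Theorem 2(c), every closed convex cone in $\mathsf R^n$ with $n\le3$ is stably exact. This covers the exponential cone and shows that Example 1 has the least possible dimension.

In a shortest obstruction with $g>0$, the face $K\cap w_1^\perp$ contains the independent vectors $x$ and $u_1$. Hence $K$ is stably exact if $\dim(K\cap w^\perp)\le1$ for all nonzero $w\in K^*$. This covers the second-order cones and the cones of all strictly convex norms. Condition (1) is symmetric in $K$ and $K^*$, so their duals are stably exact too. These observations parallel the partial results on property (B) in [15,18].

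**Example 2A.** A symmetric cone is exact if and only if it is isomorphic to an orthant or to a single second-order cone. We use the standard structure theory in [4]. Reducible cones are settled by Theorem 3, and irreducible cones of rank at most two by Example 2.

For an irreducible cone of rank at least three, take members $c_1,c_2,c_3$ of a Jordan frame and a nonzero $v$ in the Peirce space $V_{12}$. An element of $K$ orthogonal to $c_1$ or to $c_2$ is orthogonal to $v$. Thus $(c_1,-v;\,c_2,v)$ is an obstruction at $x=s=c_3$, and (11) gives $p=0$. In particular, the semidefinite cone is exact only for matrices of order at most two.

**Example 3.** The last two examples share a construction. Write $\rho=\sqrt{a+b}$, and consider the open convex set
$$\Omega_0=\{(a,b)\mid a+b>0,\ a+\rho>0,\ b+\rho>0\}.$$
A nonzero linear function $\alpha a+\beta b$ is bounded below on $\Omega_0$ exactly when $\alpha,\beta>0$. For necessity, note that $\Omega_0$ contains the open positive quadrant, the points $(-\lambda/2,\lambda^2+\lambda/2)$ with $\lambda>0$, and their mirror images. For sufficiency, if $0<\alpha\le\beta$, then $\alpha a+\beta b\ge\alpha\rho^2-(\beta-\alpha)\rho$ on $\Omega_0$.

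Let $\varphi=\psi-\rho$ on $\Omega$ and $\varphi=+\infty$ elsewhere, with one of the choices
$$\psi(a,b)=\frac1{a+\rho}+\frac1{b+\rho}+(a-b)^2,\qquad\Omega=\Omega_0, \tag{12}$$
$$\psi(a,b,c)=\frac{1+b^2}{a+\rho}+\frac{1+c^2}{b+\rho},\qquad\Omega=\Omega_0\times\mathsf R. \tag{13}$$
The function $(1+b^2)/y$ is jointly convex and decreasing in $y>0$, and the denominators above are concave. Hence $\psi$ and $\varphi$ are convex. They are differentiable on $\Omega$ and tend to $+\infty$ at its boundary, so $\varphi$ is closed.

Let $K$ be the closed cone generated by the points $(t,z,1)$ with $t\ge\varphi(z)$. By [13, Theorems 8.2 and 8.5],
$$K=\{(t,z,h)\mid h>0,\ t\ge h\varphi(z/h)\}\ \cup\ \{(t,z,0)\mid t\ge\varphi^\infty(z)\},$$
where $\varphi^\infty(z)=\lim_{\lambda\to\infty}\varphi(z_0+\lambda z)/\lambda$ for any $z_0\in\Omega$. Computing the limit gives
$$\mathrm{dom}\,\varphi^\infty=\begin{cases}\{a=b\ge0\}&\text{for (12)},\\ \{a>0,\ b>0\}\cup\{a\ge0,\ b=c=0\}&\text{for (13)}.\end{cases} \tag{14}$$

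We name the coordinate vectors $e_t,e_a,\dots,e_h$ and write dual vectors as $(\tau,\zeta,\eta)$. Since $e_t\in K$, we have $\tau\ge0$ on $K^*$. The face $G=K^*\cap e_t^\perp$ consists of the vectors $(0,\zeta,\eta)$ with $\langle\zeta,z\rangle+\eta\ge0$ on $\Omega$. For such a vector, either $\zeta=0$, or its $a$- and $b$-components are positive and its $c$-component, if present, is zero. Thus $\mathrm{span}\,G=\mathrm{span}\{e_a,e_b,e_h\}$.

**Lemma 4.** *For either cone, suppose that $x,u\in K$ and $s,w\in K^*$ satisfy $u\ne0$, $w\ne0$, and*
$$\langle u,w\rangle=\langle u,s\rangle=\langle x,w\rangle=0<\langle x,s\rangle .$$
*Then $u$ and $w$ are positive multiples of $e_t$ and $e_h$, respectively, and $s\in G$. Moreover, any vector that is nonnegative on $G+\mathsf Rs$ and orthogonal to $e_h$ lies in $G^\perp$.*

*Proof.* The face $K^*\cap u^\perp$ contains the independent vectors $s$ and $w$. Write $u=(t,z,h)$. If $h>0$, differentiability of $\varphi$ makes this face at most one-dimensional. So $h=0$.

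Suppose that $z\ne0$. By (14), $\rho(z_0+\lambda z)$ tends to infinity and is $O(\sqrt\lambda)$. The difference quotients of $\psi$ along $z$ therefore increase to $\varphi^\infty(z)\le t$. It follows that
$$\big(\psi(z_0)-\rho(z_0+\lambda z),\ z_0,\ 1\big)+\lambda u\in K\qquad(\lambda\ge0).$$
Pairing this with any $(\tau,\zeta,\eta)\in K^*\cap u^\perp$ and letting $\lambda\to\infty$ gives $\tau=0$. Then $\langle\zeta,z\rangle=0$, which forces $\zeta=0$ by (14) and the description of $G$. The face is again one-dimensional, a contradiction. Hence $u$ is a positive multiple of $e_t$, and $s,w\in G$.

If $w=(0,\zeta,\eta)$ had $\zeta\ne0$, then (14) and the openness of $\Omega$ would give $K\cap w^\perp=\mathsf R_+e_t$. This ray is orthogonal to $s$ and cannot contain $x$. So $w$ is a positive multiple of $e_h$.

The $a$- and $b$-components of $s$ are therefore positive. The function $\inf_{\Omega_0}(\alpha a+\beta b)$ is finite and concave, hence continuous, for $\alpha,\beta>0$. Thus $s+e_h\in\mathrm{ri}\,G$, and $G+\mathsf Rs+\mathsf Re_h=\mathrm{span}\,G$. The last assertion follows. ∎

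**Example 3A.** *The cone $K\subset\mathsf R^4$ obtained from (12) is stably exact but lacks property (B).*

If a pair with $g>0$ had an obstruction, Lemma 4 would apply to the vectors $u_1,w_1$ of a shortest one. It would give $u_2\in G^\perp=\mathsf Re_t=\mathsf Ru_1$, contrary to Lemma 3(i). So $K$ is stably exact.

On the other hand, by (14) the program
$$\min\{a\mid b=1,\ h=0,\ (t,a,b,h)\in K\}$$
has value $1$. Its dual is $\sup\{y_1\mid(0,1,-y_1,-y_2)\in K^*\}$. The feasible values of $y_1$ are exactly the negative numbers, so the dual value is $0$. Property (B) implies stable exactness by Theorem 2(d), and this example shows that the implication is strict.

The same behavior occurs in (3). Take the slack $(-h,\ b-1,\ 2-a,\ t)$, whose matrix is skew-symmetric. The feasible points are those with $h=0$, $1<a=b<2$, and $t$ sufficiently large. The objective equals $a$, so its infimum is $1$ and is not attained.

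**Example 3B.** *The cone $K\subset\mathsf R^5$ obtained from (13) is exact, but $K\times\mathsf R$ is not.*

Take $x=e_a\in K$ and $s=e_a+e_b\in G$. By (14) and the description of $G$,
$$(e_t,-e_c;\ e_h,e_b,e_c)$$
is an obstruction for this pair. Formula (11) gives $p=1$, so $K\times\mathsf R$ is not exact.

Suppose now that some pair $(x,s)$ is spurious over $K$ itself, and take sequences as in Lemma 2(b). Let $w_\ell$ be the first nonzero term of $(w_k)$. Since $u_1\in K\subset C$ and $w_\ell\in K^*\subset D$, the first nonzero entry in row $1$ of $\Gamma$, and likewise in column $\ell$, is positive if it exists.

If $\ell=r$, then $\gamma=0$ and $\delta<0$, contradicting the statement about column $\ell$. So $\ell<r$, and Lemma 4 shows that $u_1$ and $w_\ell$ are positive multiples of $e_t$ and $e_h$. Row $1$ gives $\gamma_1\ge0$. Column $1$ is either zero or is column $\ell$, so it gives $-\gamma_1\ge0$. Hence $\gamma_1=0$, and every $w_k$ is orthogonal to $e_t$.

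The vector $w_{\ell+1}$ is nonnegative on $K\cap e_h^\perp$. This face contains $(t,1,1,c,0)$ for every $c$ and all sufficiently large $t$. Therefore $w_{\ell+1}$ is orthogonal to $e_c$ as well:
$$w_{\ell+1}\ \perp\ G^\perp=\mathrm{span}\{e_t,e_c\}. \tag{15}$$
By induction on $k$, the last assertion of Lemma 4 gives $u_k\in G^\perp$ for all $k<r$. It gives $u_r\in G^\perp$ too if $\gamma_\ell=0$. Since the $u_k$ are independent, $r\le3$.

If $r=2$, then $\ell=1$ and $\gamma=0$. Thus $u_2\in G^\perp$, and (15) gives $\delta=0$, contrary to (10). If $r=3$, then $u_3\notin G^\perp$, so $\gamma_\ell\ne0$ and hence $\ell=2$. But (15) gives $\gamma_2=\langle u_2,w_3\rangle=0$, again a contradiction.

So $K$ is exact. The free variables in Theorem 2 therefore cannot be omitted in general, and the bound $p\le n-4$ is attained for $n=5$.
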